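# The Largest Noise Merge of a Nonlinear Diffusion: An Extreme-Value Law for Adaptive Stopping

Claude

*Autonomous unpublished manuscript*

***Abstract*—The one-dimensional stabilized inverse diffusion equation (SIDE) studied by Pollak, Willsky, and Huang restores a signal by merging regions. Each merge has an energy, and it has been proposed to stop the evolution when this energy is unusually large. We determine how large an energy noise alone can produce. Consider $N$ samples of a piecewise constant signal with at most $N^{1-\varepsilon}$ pieces, in white Gaussian noise of variance $\sigma^2$. As $N\to\infty$, the largest energy of a merge inside a piece is $\sigma^2(2\log N-2\log\log N)$ plus an explicit Gumbel fluctuation, whatever the sizes and positions of the jumps. The energies are squared coefficients in an orthonormal basis selected by the data, yet on pure noise their maximum is asymptotically smaller than in a fixed basis. For pure noise, we also find the limiting false alarm probability of the rule that compares each energy with the average of the earlier ones. Finally, for known $\sigma$, thresholding the energies estimates piecewise constant signals within a factor $O(\log N)$ of the minimax risk.**

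***Index Terms*—Adaptive stopping, extreme values, region merging, SIDE, total variation, unbalanced Haar basis.**

## I. Introduction

Pollak, Willsky, and Huang [10] showed that a simple region-merging evolution solves three total variation (TV) estimation problems exactly in one dimension. The problems differ only in when the evolution is stopped. For the case when their parameters are unknown, [10, Sec. V-D] proposes a heuristic. The data are averaged over the current regions, and the squared change of this averaged signal at each merge, which we call the *energy* of the merge, is compared with the mean of the earlier energies.

This raises a basic question: how large can the energy be when only noise is merged? The energies are the squared coefficients of the data in an orthonormal basis. In a fixed basis, the largest squared coefficient of unit white Gaussian noise is

$$2\log N-\log\log N+O_P(1).$$

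Here the basis is fitted to the noise, and searching usually inflates a maximum. For example, the largest squared standardized sum over all intervals is $2\log N+\log\log N+O_P(1)$ [8], [15].

We prove that the SIDE moves the maximum in the opposite direction, to

$$2\log N-2\log\log N+O_P(1),$$

and we identify the limit law. The law survives the addition of any piecewise constant signal with at most $N^{1-\varepsilon}$ pieces, provided that we count only merges inside a piece. It therefore gives an asymptotically exact threshold above which every merge straddles a true jump.

The closest earlier result that we know is due to Fang, Li, and Siegmund [6], who found tail asymptotics for the maximum over *all* unbalanced Haar vectors. That maximum bounds the energies of every merging procedure, but it cannot fall below the level for a fixed basis. For TV denoising, [11] calibrates the regularization parameter and [17] builds tests from the hitting times. Cho and Fryzlewicz [2] relate the taut string [3] to unbalanced Haar wavelets. The Brownian taut string at a fixed tube width is analyzed in [9] and [12], and our Lemma 1 is a discrete relative of its description through extrema of the path. To our knowledge, the distribution of the merge energies has not been studied.

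Section II gives a motivating example, and Section III fixes the notation. Section IV derives an exact formula for the intensity of the merges. Section V proves the limit law and applies it to stopping and estimation. Section VI lists some open questions.

## II. A Three-Sample Example

Let $N=3$, and let the data be unit white Gaussian noise. After the mean is removed, the data form an isotropic Gaussian point in a plane, where the lines $y_1=y_2$ and $y_2=y_3$ cross at $60^\circ$. The SIDE closes the two gaps at equal rates, so the first merge corresponds to the nearer line. If the point has norm $\varrho$ and makes angle $\vartheta$ with that line, the energies are $\varrho^2\sin^2\vartheta$ and $\varrho^2\cos^2\vartheta$.

The density of $\vartheta$ is constant on $(0^\circ,30^\circ)$ and half as large on $(30^\circ,60^\circ)$. Hence $\min(\vartheta,90^\circ-\vartheta)$ is uniform, and the unordered pair of energies is distributed exactly as two independent $\chi^2_1$ variables. One might guess that the selection of the basis is invisible in this way for every $N$. Proposition 4 shows that it is not.

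## III. Background, Notation, and Definitions

### A. The SIDE

Let $\mathbf y\in\mathbb R^N$ be the data, with partial sums $S_n$ and mean $\bar y_R$ over an interval $R$. Edge $n$ separates samples $n$ and $n+1$. Its sign is $s_n=\operatorname{sgn}(y_{n+1}-y_n)$, and $s_0=s_N=0$.

A *region* is a maximal interval of constant intensity. Starting from $\mathbf u(0)=\mathbf y$, the intensity of a region $(i,k]$ moves with velocity $(s_k-s_i)/(k-i)$. Neighboring regions merge permanently when their intensities meet, at a *hitting time*.

By [10, Prop. 6], $\mathbf u(t)$ is the unique minimizer of $\frac12\|\mathbf y-\mathbf u\|^2+t\,\mathrm{TV}(\mathbf u)$. For $t>0$ it is therefore characterized by the existence of $z_n\in[-1,1]$, with $z_0=z_N=0$, such that

$$u_n=y_n+t(z_n-z_{n-1}),\qquad z_n=\operatorname{sgn}(u_{n+1}-u_n)\ \text{ if }u_{n+1}\ne u_n.\tag{1}$$

Let $p(t)$ be the number of regions of $\mathbf u(t)$, and let $\mathbf u^*(t)$ be the average of $\mathbf y$ over these regions. Between hitting times, [10, (9), (10), (21), (34)] give

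$$\mathbf u^*=\mathbf u-t\dot{\mathbf u},\qquad \frac{d}{dt}\mathrm{TV}(\mathbf u)=-\|\dot{\mathbf u}\|^2,\qquad \frac{d}{dt}\|\mathbf u\|^2=-2\,\mathrm{TV}(\mathbf u).\tag{2}$$

### B. Merges and Their Energies

Suppose that edge $k$ disappears when $I=(i,k]$ and $J=(k,j]$ merge. Put $a=|I|$, $b=|J|$, and $m=a+b$. The hitting time $t$ and the common intensity $\mu$ solve

$$\bar y_I+\frac{t(s_k-s_i)}a=\mu=\bar y_J+\frac{t(s_j-s_k)}b.\tag{3}$$

The three signs are not all equal, since otherwise neither region moves. The *energy* of the merge is the squared norm of the jump of $\mathbf u^*$:

$$e=\langle\mathbf y,\boldsymbol\psi\rangle^2,\qquad \boldsymbol\psi=\sqrt{\frac{ab}m}\left(\frac{\mathbf 1_I}a-\frac{\mathbf 1_J}b\right).\tag{4}$$

By (3), $t$ is one of finitely many nonzero multiples of $\langle\mathbf y,\boldsymbol\psi\rangle$, and vectors $\boldsymbol\psi$ with different $k$ are not proportional. If $\mathbf y$ has a density, there are thus almost surely $N-1$ distinct hitting times $t_1<\dots<t_{N-1}$. We write $e_l$ and $\boldsymbol\psi_l$ for the corresponding energies and vectors.

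Each $\boldsymbol\psi_l$ has zero sum and is constant on the support of every earlier one. Together with $\mathbf 1/\sqrt N$, these vectors form an orthonormal basis.

### C. The Noise Model

We assume that $\mathbf y=\mathbf x+\sigma\mathbf w$, where $\mathbf x$ is deterministic and $\mathbf w$ is unit white Gaussian noise. The $K$ regions of $\mathbf x$ are called *pieces*. A merge is a *noise merge* if $(i,j]$ lies in one piece. By scaling, we take $\sigma=1$ in all proofs. The letters $C,c$ denote positive constants, and $\varphi$ is the standard normal density.

We say that a walk *succeeds* if its first exit from $(0,h]$, at a step $n\ge1$, is upward. It *fails* if this exit is downward. For a walk from $0$ with $\mathcal N(\delta,1)$ steps, define:

- $q(\delta,h)$, the probability of success;
- $\gamma_n(\delta)$, the probability that its first $n$ values are positive;
- $\gamma(\delta)=\lim_n\gamma_n(\delta)$.

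For $\delta>0$, it is classical that [14]

$$\gamma(\delta)=\exp\Big(-\sum_{n\ge1}\frac{\Phi(-\delta\sqrt n)}n\Big),\qquad \gamma(\delta)\sim\sqrt2\,\delta\quad(\delta\downarrow0),\tag{5}$$

where $\Phi$ is the normal distribution function. The constant in our limit law is

$$\kappa=\frac\pi3\int_0^\infty\frac{\gamma(\delta)^2}{\delta^{3/2}}\,d\delta\int_0^\infty\frac{\gamma(\delta)^2}{\delta^{5/2}}\,d\delta.\tag{6}$$

Finally, $B_a(h)$ is the probability that an $a$-step Gaussian bridge from $0$ to $h$ has all its intermediate values in $(0,h)$. We write $A_a(h)$ for the same probability for a bridge from $0$ to $0$.

## IV. Basic Properties of the Merges

We first show that a merge can be recognized without following the evolution. A *candidate* is a triple $i<k<j$ with prescribed signs $(s_i,s_k,s_j)\in\{\pm1\}^3$, not all equal. Define $t,\mu,e$ by (3) and (4), and put $h=2t$ and $W_n=S_n-\mu n$. The *inner condition* is

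$$t>0,\qquad \left|s_i-\frac{W_n-W_i}t\right|<1\quad\text{for }i<n<j,\ n\ne k.\tag{7}$$

The two *outer walks* are $s_i(W_{i-n}-W_i)$ and $s_j(W_{j+n}-W_j)$, for $n\ge1$.

*Proposition 1:* Run the outer walks only as far as the ends of the data. Then the following hold almost surely.

(a) No outer walk of a merge fails, and every merge with $0<i$ and $j<N$ satisfies (7).

(b) A candidate is a merge if it satisfies (7) and both its outer walks succeed.

*Proof:* (a) The variables $z_n$ are continuous in time. At the hitting time, therefore, $z_i=s_i$, $z_k=s_k$, and $z_j=s_j$. Moreover, (1) gives

$$W_n+tz_n=\text{const},\qquad i\le n\le j.\tag{8}$$

This proves (7) with weak inequalities. Equality has probability zero, because $t$ and $\mu$ depend only on the sums over $I$ and $J$, and $W_n-W_i$ has a density given these sums. No other edge disappears at time $t$, so $s_j(u_{j+1}-\mu)>0$ if $j<N$. By Lemma 1 of the Appendix, the right outer walk does not fail. The left side is symmetric.

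(b) For $t'\le t$, solve (1) at time $t'$ on $(0,i]$ and on $(j,N]$, with $z_i=s_i$ and $z_j=s_j$ prescribed. Give $I$ and $J$ the intensities on the two sides of (3), with $t'$ in place of $t$.

At $t'=t$, Lemma 1 shows that the jumps at $i$ and $j$ are nonzero and have the prescribed signs. By (7), $|z_n|<1$ inside $I$ and $J$. Both facts persist for $t'$ slightly below $t$, by continuity. The jump at $k$ is

$$(t-t')\left[\frac{s_k-s_i}a+\frac{s_k-s_j}b\right],$$

which has sign $s_k$ for $t'<t$. The pasted signal thus satisfies (1) and equals $\mathbf u(t')$. Its regions $I$ and $J$ merge at time $t$. ∎

Now let the data be unit white Gaussian noise indexed by all integers. Call a candidate *certified* if it satisfies (7) and both outer walks succeed. The two sign patterns $\pm(1,-1,1)$ describe *doublets*, in which a maximum meets a minimum. The other four describe *absorptions*, in which an extremum meets a stationary region. Negation and reflection reduce these four to $(1,-1,-1)$.

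*Proposition 2:* The probability that a candidate is certified and has energy above $\theta$ is $\int_{\sqrt\theta}^\infty f(\zeta)\,d\zeta$. For signs $(1,-1,1)$, we have $h=\zeta\sqrt{ab/m}$ and

$$f(\zeta)=\varphi(\zeta)B_a(h)B_b(h)\int\sqrt m\,\varphi(\mu\sqrt m)\,q(\mu,h)\,q(-\mu,h)\,d\mu.\tag{9}$$

For signs $(1,-1,-1)$, we have $h=\zeta\sqrt{am/b}$ and

$$f(\zeta)=\varphi(\zeta)B_a(h)A_b(h)\int\sqrt m\,\varphi\big((\mu+h/m)\sqrt m\big)\,q(\mu,h)^2\,d\mu.\tag{10}$$

*Proof:* The coefficient $\zeta=\langle\mathbf w,\boldsymbol\psi\rangle$ and the mean over $(i,j]$ are independent centered Gaussians with variances $1$ and $1/m$. Solving (3) gives the stated values of $h$. It also shows that this mean is $\mu$ in the first case and $\mu+h/m$ in the second.

Given these two variables, the bridges on $I$ and $J$ and the two outer walks are independent. The path $W_n-W_i$ goes from $0$ to $h$ on $I$. On $J$ it goes from $h$ to $0$ in the first case and from $h$ to $h$ in the second. Condition (7) confines its intermediate values to $(0,h)$. The outer drifts are $(\mu,-\mu)$ and $(\mu,\mu)$, respectively. Multiplying the four probabilities gives (9) and (10). ∎

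Let $\Lambda(\theta)$ be the expected number of certified candidates at a fixed edge $k$ with energy above $\theta$.

*Proposition 3:* As $\theta\to\infty$,

$$\Lambda(\theta)\sim2\kappa\,\theta^{-1}e^{-\theta/2}.$$

For fixed $D>1$, the doublets with $a/\theta,\,b/\theta\in[1/D,D]$ contribute $(2\kappa_D+o(1))\theta^{-1}e^{-\theta/2}$, where $\kappa_D\uparrow\kappa$ as $D\to\infty$.

*Proof:* See Appendix B. ∎

## V. Thresholds for the Merge Energy

Throughout this section,

$$\theta_N(r)=2\log N-2\log\log N+r.$$

### A. The Largest Noise Merge

*Proposition 4:* Fix $\varepsilon>0$ and $r\in\mathbb R$. For each $N$, let $\mathbf x$ be any signal with at most $N^{1-\varepsilon}$ pieces. Then the number of noise merges with energy above $\sigma^2\theta_N(r)$ converges in distribution to a Poisson variable with mean $\kappa e^{-r/2}$. In particular,

$$P\Big(\max_{\text{noise merges}}e_l\le\sigma^2\theta_N(r)\Big)\longrightarrow\exp\big(-\kappa e^{-r/2}\big).\tag{11}$$

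With probability tending to one, all the merges counted are doublets. Their lengths $a,b$ and scaled hitting times $t/\sigma$ are of exact order $\log N$ in probability.

*Proof, Part 1—Reduction to Local Events:* Write $\theta=\theta_N(r)$, and extend $\mathbf w$ to all integers. Proposition 3 gives $N\Lambda(\theta)\to\kappa e^{-r/2}$.

Inside a piece, $\mathbf y$ and $\mathbf w$ differ by a constant. This shifts $\mu$ but leaves $t$, $e$, and the increments of $W$ unchanged. Call a noise merge *exposed* unless both its outer walks succeed using only samples of its piece. By Proposition 1(a), every unexposed noise merge is certified for $\mathbf w$. By Lemma 3, with probability tending to one, no exposed noise merge has energy above $\theta$.

Fix $D$. Call a certified doublet with $0<k<N$ *regular* if:

- $a/\theta,\,b/\theta\in[1/D,D]$ and $\theta<e\le2\theta$;
- both outer walks succeed within $\theta^4$ steps;
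- $k$ is farther than $2\theta^4$ from the ends of all pieces.

For large $N$, every regular doublet is a noise merge, by Proposition 1(b).

The expected number of regular doublets tends to $\kappa_De^{-r/2}$, because three of the restrictions cost only $o(1)$. First, $N\Lambda(2\theta)\to0$. Second, $h$ is of order $\theta$, so by Lemma 2(iii) an outer walk lasts $\theta^4$ steps with probability at most $Ce^{-c\theta^2}$, and there are only $O(N\theta^2)$ candidates. Third, only $O(K\theta^4)=o(N)$ edges are excluded.

It follows that the probability of a nonregular noise merge with energy above $\theta$ is at most

$$(\kappa-\kappa_D)e^{-r/2}+o(1).\tag{12}$$

*Proof, Part 2—Poisson Approximation:* Let $X_\omega$ indicate that the triple $\omega=(i,k,j)$ carries a regular doublet. The signs are then determined by $t>0$. We consider only triples that meet the length and position restrictions, and call two of them neighbors if $|k-k'|\le4\theta^4$. Each $X_\omega$ is independent of the family of its non-neighbors.

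By the Chen–Stein theorem [1, Th. 1], the total variation distance from $\sum X_\omega$ to the Poisson law of the same mean is at most a constant times

$$\sum_{\omega,\omega'\text{ neighbors}}EX_\omega\,EX_{\omega'}+\sum_{\omega\ne\omega'\text{ neighbors}}E\,X_\omega X_{\omega'}.\tag{13}$$

We have $EX_\omega\le P(\chi_1^2>\theta)\le e^{-\theta/2}$.

For the second sum, we use the evolution itself. Two distinct regular doublets are merges of the same SIDE, so their vectors $\boldsymbol\psi,\boldsymbol\psi'$ are orthogonal. Thus $E\,X_\omega X_{\omega'}=0$ unless these two deterministic vectors are orthogonal. If they are, the two coefficients are independent, and $E\,X_\omega X_{\omega'}\le e^{-\theta}$.

There are $N\theta^{O(1)}$ pairs of neighbors, so (13) is $N^{-1+o(1)}$. Letting $N\to\infty$ and then $D\to\infty$ in (12) proves the Poisson limit. The remaining assertions also follow from (12), since a regular doublet has $a$, $b$, and $t$ of order $\theta$. ∎

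### B. Adaptive Stopping

We formalize the rule of [10, Sec. V-D] as stopping when

$$\rho_l=\frac{e_l}{\bar e_l},\qquad \bar e_l=\frac1{l-1}\sum_{n<l}e_n,\qquad l\ge2,$$

first exceeds a threshold. This rule does not use $\sigma$. The denominator is very small during the first merges, so a separate argument is needed.

*Proposition 5:* If $\mathbf x$ is constant, then for every $\sigma>0$ and $r\in\mathbb R$,

$$P\Big(\max_{l\ge2}\rho_l\le\theta_N(r)\Big)\longrightarrow\exp\big(-\kappa e^{-r/2}\big).$$

In particular, every threshold that is independent of $N$ gives a false alarm with probability tending to one.

*Proof:* Take $\mathbf x=0$. We first treat the early merges. Equations (3) and (4) give $e_l\le8t_l^2$. We use the standard fact that, for the order statistics $U_{(l)}$ of $n$ independent uniform variables, both $\max_l nU_{(l)}/l$ and $\max_l l/(nU_{(l)})$ are $O_P(1)$ [13, Ch. 10].

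Let $g_1\le g_2\le\cdots$ be the sorted gaps $|y_{n+1}-y_n|$. Applying this fact separately to even and odd $n$ gives $g_l\ge l/(NY_1)$ for all $l$, with $Y_1=O_P(1)$. The residual $\mathbf y-\mathbf u^*(t_{l-1})$ has the same differences as $\mathbf y$ at the $l-1$ removed edges, and the difference operator has norm at most $2$. Hence

$$\sum_{n<l}e_n=\|\mathbf y-\mathbf u^*(t_{l-1})\|^2\ge\frac14\sum_{n<l}g_n^2,\qquad\text{so}\qquad \bar e_l\ge\frac{(l/N)^2}{48Y_1^2}.$$

Next, cut the data into blocks of four samples. Suppose that a block has $y_1<-5$, $y_4>5$, and $-1\le y_3<y_2\le1$. Since $|u_n-y_n|\le2t$, its first and third edges survive until time $1$. Its middle edge therefore disappears at time $\tau=(y_2-y_3)/4$. Put $\tau=\infty$ for all other blocks.

These variables are independent and identically distributed, with $P(\tau\le t)\ge ct$ for $t\le1/2$, and $t_l$ is at most the $l$th smallest of them. So there is $Y_2=O_P(1)$ such that $t_l\le Y_2l/N$ whenever $Y_2l/N\le1/2$. For any $T\ge1$, every $t_l\le T$ consequently satisfies $t_l\le2TY_2l/N$. Combining these bounds,

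$$\max_{l:\,t_l\le T}\rho_l\le CY_1^2Y_2^2\,T^2.\tag{14}$$

We now treat the later merges. If $t_l>T$, then

$$\frac{\|\mathbf y\|^2-\|\mathbf u^*(T)\|^2}N\le\bar e_l\le\frac{\|\mathbf y\|^2}{N-p(T)}.$$

For deterministic $T\to\infty$ with $T\le\log N$, Lemma 4 therefore gives

$$\max_{l:\,t_l>T}|\bar e_l-1|=O_P(T^{-2}).\tag{15}$$

Put $T_1=\lambda\sqrt{\log N}$ and $T_2=(\log N)^{2/3}$, and consider three ranges of time.

- For $t_l\le T_1$, (14) makes the probability of an alarm arbitrarily small when $\lambda$ is small.
- For $T_1<t_l\le T_2$, (15) shows that an alarm requires $e_l>\theta_N(r)-O_P(1)$. For each fixed $r'$, Proposition 4 shows that, with probability tending to one, no merge up to time $T_2$ has energy above $\theta_N(r')$. An alarm in this range thus has probability $o(1)$.
- For $t_l>T_2$, (15) gives $\rho_l=e_l\,(1+o_P(1/\log N))$ uniformly in $l$.

The claim now follows from (11) and the continuity of its limit in $r$. ∎

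### C. Estimation by Thresholding

Proposition 4 controls the size of the noise merges. We next show that the other merges are few. This suggests running the evolution to the end, in $O(N\log N)$ time [10], and keeping the merges of high energy:

$$\hat{\mathbf x}_\theta=\bar y\,\mathbf 1+\sum_{l:\,e_l>\sigma^2\theta}\langle\mathbf y,\boldsymbol\psi_l\rangle\boldsymbol\psi_l.$$

*Proposition 6:* Let $N\ge2$, let $\mathbf x$ have $K$ pieces, and let $M$ be the number of merges that are not noise merges. Then

$$EM\le CK\log(eN/K).$$

With $\mathcal R=\sigma^2K\log(eN/K)\log N$, we have:

(a) $E\|\hat{\mathbf x}_\theta-\mathbf x\|^2\le C\mathcal R$ for $\theta=16\log N$;

(b) $\|\hat{\mathbf x}_\theta-\mathbf x\|^2=O_P(\mathcal R)$ for the universal threshold $\theta=2\log N$ of [4], if $K\le N^{1-\varepsilon}$ for a fixed $\varepsilon>0$.

*Proof, Part 1—Counting:* Exactly $K-1$ merges remove an edge between pieces. For the others, fix a piece, relabel it as $(0,\nu]$, and subtract its level. Suppose that an edge $0<k<\nu$ with $s_k=1$ is removed by a merge with $i<0$. The cases $s_k=-1$ and $j>\nu$ are symmetric.

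By (8), $0\le W_n-W_k\le h$ on $[i,j]$. To the right of $k$, this difference stays nonnegative until it reaches $h$ or the piece ends. This is immediate if $j\ge\nu$ or $s_j=-1$. If $s_j=1$, then $W_j=W_k$, and the outer walk does not fail. Define

$$\mu_*=\max_{1\le n\le k}\frac{S_k-S_{k-n}}n,\qquad H=\max_{0\le n\le k}\,[\mu_*n-(S_k-S_{k-n})].$$

Then $\mu_*\le\mu$ and $H\le h$. Hence the walk $S_{k+n}-S_k-\mu_*n$ stays nonnegative until it reaches $H$ or the piece ends.

If it stays nonnegative to the end of the piece, then $k$ is almost surely a vertex of the greatest convex minorant of $S$ on $[0,\nu]$. The expected number of interior vertices is $\sum_{n=2}^\nu1/n$ [16].

In the other case the walk reaches $H$. Since $(\mu_*,H)$ depends only on samples up to $k$, this case has probability at most

$$P(H<1)+E\,[q(-\mu_*,H);\,H\ge1].\tag{16}$$

We show that (16) is at most $C/k$, and may assume $k\ge2$.

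Let $\mu'\le\mu_*$ be the maximum defining $\mu_*$, restricted to $n\le\ell=\lfloor k/2\rfloor$. Then $P(\mu'<\delta)=\gamma_\ell(\delta)$. For $1\le d\le\sqrt k$, Lemma 2(i) and (ii) give

$$Eq(-\mu',d)\le\frac Cd\,E\big[e^{-d(\mu')^+}+d(\mu')^-\big]\le\frac Cd\Big(\frac1d+\frac1{\sqrt k}+\frac dk\Big)\le\frac C{d^2}.$$

If $H<2d$, then some tilt of $S$ has oscillation at most $2d$ on $[0,k-\ell]$. The latter event is independent of $\mu'$, and by Lemma 2(iii) its probability is at most $Ce^{-ck/d^2}$.

The function $q$ increases in its first argument and decreases in its second. Splitting $H$ dyadically, we bound (16) by

$$Ce^{-ck}+\sum_{\text{dyadic }d\le\sqrt k}Cd^{-2}e^{-ck/d^2}+\frac Ck\le\frac{C'}k.$$

The piece therefore contributes at most $C\log(e\nu)$ to $EM$. Summing over the pieces and using concavity proves the bound.

*Proof, Part 2—Risk:* On the event $\mathcal E$ of Lemma 3, every $\langle\mathbf w,\boldsymbol\psi_l\rangle^2$ is at most $16\log N$. Each coefficient of $\hat{\mathbf x}_\theta-\mathbf x$ then has square at most $C\log N$, whether it was kept or discarded. A discarded noise merge contributes no error, since $\langle\mathbf x,\boldsymbol\psi_l\rangle=0$. If no noise merge is kept, the squared error is thus at most $C(M+1)\log N$.

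In case (b), no noise merge is kept with probability tending to one, by Proposition 4. In case (a), none is kept on $\mathcal E$. We always have $\|\hat{\mathbf x}_\theta-\mathbf x\|\le\|\mathbf w\|+\sqrt{N\theta}$, and $P(\mathcal E^c)\le N^{-2}$. By the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes at most $C\log N$ to the risk. ∎

No minimum jump size or spacing is assumed. The bound exceeds the minimax rate $\sigma^2K\log(eN/K)$ [5] by one logarithm, and comparable bounds are known for other Haar-type estimators [4], [7]. It is the comparison with the usual output of the SIDE that is of interest. For $K\ge3$ and any deterministic $t$, the worst-case risk of $\mathbf u(t)$ over signals with at most $K$ pieces is at least $c\sigma^2\sqrt{KN}/\log^5N$ [5, Th. 4.2].

## VI. Conclusions and Future Research Directions

For the one-dimensional SIDE in white Gaussian noise, we obtained:

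- an exact formula for the intensity of the merges on pure noise;
- a Gumbel law for the largest noise merge, valid for signals with at most $N^{1-\varepsilon}$ pieces;
- the limiting false alarm probability of the adaptive rule on pure noise;
- a near-minimax estimator of piecewise constant signals, for known $\sigma$.

The limit laws are asymptotic, and we have proved no rate of convergence. A rough evaluation of (6) gives $\kappa\approx9$, so the limiting formulas favor the SIDE basis over a fixed one only for extremely large $N$. Calibration at moderate $N$ would be better based on (9) and (10), and we have not studied it numerically. The behavior of the ratio $\rho_l$ for nonconstant signals, other noise distributions, and the two-dimensional evolution also remain open.

## Appendix

### A. Four Auxiliary Lemmas

The first lemma decides the sign of a jump from an outer walk. We state it for the right side and sign $+1$. The other cases follow by reflection and negation.

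*Lemma 1:* Let $t>0$ and $j<N$. Let $\mathbf v$ solve (1) on $(j,N]$ with $z_j=1$ prescribed. If $v_{j+1}>\mu$, the walk $W_{j+n}-W_j$, $n\le N-j$, does not fail. If $v_{j+1}\le\mu$, it does not succeed.

*Proof:* The solution is the TV estimate for the data $(y_{j+1}-t,y_{j+2},\dots,y_N)$, so it is unique and continuous in $t$. Summing (1) gives

$$W_n-W_j=\sum_{l=j+1}^n(v_l-\mu)+t(1-z_n).$$

If $v_{j+1}>\mu$, let $n_*$ end the initial run on which $v>\mu$. The walk is positive up to $n_*$. If $n_*<N$, then $z_{n_*}=-1$, so the walk exceeds $2t$ there.

If $v_{j+1}\le\mu$, let $n_*$ end the initial run on which $v\le\mu$. The walk is at most $2t$ up to $n_*$. If $n_*<N$, then $z_{n_*}=1$, so the walk is nonpositive there. ∎

The second lemma collects estimates for Gaussian walks. Put $Q(v)=\sqrt2\,v/(1-e^{-2v})$.

*Lemma 2:* Let $h\ge1$.

(i) For $v\ne0$, we have $h\,q(v/h,h)\le CQ(v)$, and $h\,q(v/h,h)\to Q(v)$ as $h\to\infty$.

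(ii) We have $\gamma_n(\delta)\le C(\delta+n^{-1/2})$ for $\delta\ge0$, and $\gamma_n(\delta)\le Cn^{-1/2}e^{-n\delta^2/2}$ for $\delta<0$.

(iii) For a standard Gaussian walk $S$, the probability that some tilt $S_l-\mu l$ has oscillation at most $h$ over $n$ steps is at most $Ce^{-cn/h^2}$.

(iv) We have $B_a(h)\le C\min(1,h^2/a^2)$ and $A_a(h)\le Ca^{-1}e^{-ca/h^2}$. If $a\to\infty$ and $h/a\to\delta\in(0,\infty)$, then $B_a(h)\to\gamma(\delta)^2$.

*Proof:* (i) Let $\delta>0$. The likelihood ratio of drift $\delta$ to drift $-\delta$ is $e^{2\delta X}$, where $X$ is the displacement of the walk. The normal law has an increasing hazard rate, so every overshoot has bounded conditional mean when $\delta\le1$. Changing measure at the exit time, and at the time of ruin after a success, gives

$$q(-\delta,h)=\xi_1e^{-2\delta h}q(\delta,h),\qquad \gamma(\delta)=q(\delta,h)\,(1-\xi_2e^{-2\delta h}).$$

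The overshoot factors $\xi_1,\xi_2$ lie in $[0,1]$ and equal $1-O(\delta)$ uniformly in $h$. Both claims follow from (5), which implies $\gamma(\delta)\le C\delta$, and from $Q(-v)=e^{-2v}Q(v)$.

(ii) For the first bound, monotonicity lets us assume $\delta\ge n^{-1/2}$. By Harris's inequality, the walk stays positive for $n$ steps and ends above $n\delta$ with probability at least $\gamma_n(\delta)/2$. From there, ruin has probability at most $e^{-2n\delta^2}\le e^{-2}$. Thus $\gamma_n(\delta)\le C\gamma(\delta)\le C'\delta$. For $\delta<0$, the likelihood ratio with respect to zero drift is at most $e^{-n\delta^2/2}$ on positive paths.

(iii) Put $\ell=\lceil h^2\rceil$. The second differences $S_{l+2\ell}-2S_{l+\ell}+S_l$ over $\lfloor n/2\ell\rfloor$ disjoint blocks are independent $\mathcal N(0,2\ell)$ variables, unaffected by the tilt. Each must be at most $2h$ in absolute value, which has probability at most $2\Phi(\sqrt2)-1<1$.

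(iv) For the bounds, we may assume $a\ge4$. Put $n=\lfloor a/4\rfloor$. Any $3n$ increments of the bridge to $h$ have density at most $\sqrt{a/(a-3n)}\le2$ with respect to independent $\mathcal N(h/a,1)$ variables. Apply (ii) to the first $n$ increments and to the last $n$ reversed, and apply (iii) to $n$ consecutive others. This gives

$$B_a(h)\le C\Big(\frac{h^2}{a^2}+\frac1a\Big)e^{-ca/h^2}\le C'\frac{h^2}{a^2}.$$

The same argument with zero drift bounds $A_a(h)$.

For the limit, the event defining $B_a$ says that all forward and all backward partial sums are positive. A sum of $l$ increments is nonpositive with probability at most $e^{-l(h/a)^2/2}$. For fixed $n$, the first and last $n$ increments converge jointly to independent $\mathcal N(\delta,1)$ variables. Let $a\to\infty$ and then $n\to\infty$. ∎

The third lemma handles merges that are influenced by the ends of their piece. Put $L=8\log N$ and $Z_R=|R|^{-1/2}\sum_{n\in R}w_n$. Let $\mathcal E$ be the event that $Z_R^2\le L$ for all intervals $R\subset(0,N]$.

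*Lemma 3:* We have $P(\mathcal E^c)\le N^{-2}$. Under the assumptions of Proposition 4, the probability that some exposed noise merge has energy above $\theta_N(r)$ tends to zero.

*Proof:* The first claim is a union bound. Next, apply Lemma 2(iii) with a union bound over starting points and dyadic $h\le2\sqrt N$. With probability tending to one, for every $h$, an interval on which a tilt of the noise walk has oscillation at most $h$ has length at most $C(1+h^2)L$. We work on the intersection of this event with $\mathcal E$.

Fix a piece and subtract its level. Call an interval $R$ in it *near* if its distance from an end of the piece is at most $C_1L^3|R|$, where $C_1$ is a large constant. We claim that each of the two regions $R$ of an exposed merge is near or has $Z_R^2\le1$.

One outer walk remains in $(0,2t]$ until the piece ends, possibly after zero steps. With (8), this places both regions within distance $C(1+t^2)L$ of an end. Hence $R$ is near if $|R|\ge t^2/(4L^2)$. Assume now that $|R|<t^2/(4L^2)$ and that $R$ does not touch an end.

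We use the following observation. Inside the piece, an outer walk of drift $\mu<0$ is at most $\sqrt{nL}-|\mu|n\le L/(4|\mu|)$ after $n$ steps. If $\mu<-L/t$, it cannot succeed there. It does not fail either, so the piece must end within $L/\mu^2$ steps.

- *Suppose that $R$ is an extremum*, say a maximum, of length $a$. By (3), $\mu+t/a\le\sqrt{L/a}<t/(2a)$. Thus $\mu<-t/(2a)<-L/t$. The outer walk adjoining $R$ has drift $\mu$, so $R$ is within distance $4La^2/t^2\le a$ of an end.
- *Suppose that $R$ is stationary*, of length $b$, with $Z_R^2=b\mu^2>1$. Then $|\mu|>2L/t$. The other region is an extremum, say a maximum of length $a$, so $\mu\le\sqrt{L/a}-t/a\le L/(4t)$. Hence $\mu<-2L/t$. The outer walk adjoining $R$ again has drift $\mu$, so $R$ is within distance $L/\mu^2<Lb$ of an end.

This proves the claim. Let $F$ be the maximum of $(\sum Z_R^2)^{1/2}$ over families of at most two disjoint near intervals of the piece. Every exposed merge in the piece has

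$$e\le Z_I^2+Z_J^2\le F^2+2.$$

For each dyadic $n$, there are $O(L^3)$ windows of length $3n$ such that every near interval of length in $[n,2n)$ lies in one of them. By Lévy's maximal inequality, the maximum of $|Z_R|$ over such intervals in one window has a uniformly sub-Gaussian tail. There are $O(L^4)$ windows in all, so $EF\le C\sqrt{\log L}$.

As a maximum of norms of orthogonal projections, $F$ is a $1$-Lipschitz function of $\mathbf w$. Gaussian concentration gives $P(F^2>\theta_N(r)-2)\le N^{-1+o(1)}$. Summing over at most $N^{1-\varepsilon}$ pieces completes the proof. ∎

The last lemma bounds what remains of pure noise at time $t$.

*Lemma 4:* If $\mathbf y=\mathbf w$ and $t>0$, then $E\|\mathbf u^*(t)\|^2+Ep(t)\le C(N/t^2+1)$.

*Proof:* Suppose that $u_n(t)>\mu>0$. Let $R$ be the maximal interval containing $n$ on which $u>\mu$. Summing (1) over $R$ shows that either $\sum_R(y_l-\mu)>t$, or $R=(0,N]$ and $\bar y>\mu$.

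In the first case, one of two walks of drift $-\mu$, running left and right from edge $n$, exceeds $t/2$. Each does so with probability at most $e^{-\mu t}$. Therefore

$$P(|u_n(t)|>\mu)\le4e^{-\mu t}+P(|\bar y|>\mu),\qquad E\|\mathbf u(t)\|^2\le\frac{8N}{t^2}+1.$$

A merge replaces two velocities by their weighted average, so $\|\dot{\mathbf u}\|$ is nonincreasing. By (2),

$$\|\mathbf u(t/2)\|^2\ge2\int_{t/2}^t\mathrm{TV}(\mathbf u(s))\,ds\ge2\int_{t/2}^t(t-s)\|\dot{\mathbf u}(t)\|^2ds=\frac{t^2}4\|\dot{\mathbf u}(t)\|^2.$$

Hence $\|\mathbf u^*(t)\|\le\|\mathbf u(t)\|+t\|\dot{\mathbf u}(t)\|\le3\|\mathbf u(t/2)\|$.

Finally, the degrees-of-freedom identity of [18] states that $Ep(t)=E\langle\mathbf u(t),\mathbf w\rangle$. This equals $E\langle\mathbf u(t),\mathbf u^*(t)\rangle\le3E\|\mathbf u(t/2)\|^2$. ∎

### B. Proof of Proposition 3

We take $\theta\ge4$, so that $h\ge1$ in (9) and (10).

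*Doublets.* In (9), substitute

$$a=\alpha\theta,\qquad b=\beta\theta,\qquad \zeta=\sqrt\theta\,(1+\xi/\theta),\qquad \mu=v/h.$$

With $\eta=\sqrt{\alpha\beta/(\alpha+\beta)}$, we have $h=\theta\eta(1+\xi/\theta)$ and

$$\varphi(\zeta)\,d\zeta=\varphi(\sqrt\theta)\,\theta^{-1/2}e^{-\xi-\xi^2/2\theta}\,d\xi.$$

By Lemma 2(i), the integral over $\mu$, multiplied by $\theta^{5/2}$, is at most $C(\alpha+\beta)^{1/2}\eta^{-3}$. Since $\sqrt m/h\to0$, it converges to

$$\frac{(\alpha+\beta)^{1/2}}{\sqrt{2\pi}\,\eta^3}\int Q(v)Q(-v)\,dv,\qquad\text{where}\quad \int Q(v)Q(-v)\,dv=\int_{-\infty}^\infty\frac{v^2\,dv}{2\sinh^2v}=\frac{\pi^2}6.$$

By Lemma 2(iv), $B_a(h)B_b(h)\to\gamma(\delta_1)^2\gamma(\delta_2)^2$, where $\delta_1=\eta/\alpha$ and $\delta_2=\eta/\beta$. The rescaled integrand is bounded by $C(1+\xi)^4e^{-\xi}g(\alpha,\beta)$, with

$$g=(\alpha+\beta)^{1/2}\eta^{-3}\min(1,\delta_1^2)\min(1,\delta_2^2).$$

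The map $(\alpha,\beta)\mapsto(\delta_1,\delta_2)$ is a bijection of the open quadrant, with inverse given by $1/\alpha=\delta_1(\delta_1+\delta_2)$ and $1/\beta=\delta_2(\delta_1+\delta_2)$. We have $\eta^{-1}=\delta_1+\delta_2$ and $\alpha+\beta=(\delta_1\delta_2)^{-1}$, and the inverse has Jacobian $2[\delta_1\delta_2(\delta_1+\delta_2)]^{-2}$. Thus

$$(\alpha+\beta)^{1/2}\eta^{-3}\,d\alpha\,d\beta=\frac{2(\delta_1+\delta_2)}{(\delta_1\delta_2)^{5/2}}\,d\delta_1\,d\delta_2,$$

which shows that $g$ is integrable.

Write the sum over $a,b$ as $\theta^2$ times an integral over $\alpha,\beta\ge1/\theta$, with $a=\lfloor\alpha\theta\rfloor$ and $b=\lfloor\beta\theta\rfloor$. Rounding changes each argument of $g$ by a factor of at most two, and hence changes $g$ by a bounded factor. By dominated convergence, the two doublet patterns together contribute $1+o(1)$ times

$$\frac{2\varphi(\sqrt\theta)}{\theta\sqrt{2\pi}}\cdot\frac{\pi^2}6\iint\frac{2(\delta_1+\delta_2)}{(\delta_1\delta_2)^{5/2}}\gamma(\delta_1)^2\gamma(\delta_2)^2\,d\delta_1\,d\delta_2=2\kappa\,\frac{e^{-\theta/2}}\theta.$$

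Restricting the integral to $\alpha,\beta\in[1/D,D]$ defines $\kappa_D$, and $\kappa_D\uparrow\kappa$ by monotone convergence.

*Absorptions.* In (10), the Gaussian factor inside the integral is at most $e^{-\mu h-h^2/2m}$, and $h^2/m=\zeta^2a/b$. Since $\int e^{-v}Q(v)^2dv<\infty$, Lemma 2 gives

$$\frac{f(\zeta)}{\varphi(\zeta)}\le\frac{C\sqrt b}{\zeta^3a^{3/2}m}\,\min\Big(1,\frac{h^2}{a^2}\Big)\exp\Big(-\frac{\zeta^2a}{2b}-\frac{cb}{h^2}\Big).$$

For $b\ge a$, we have $h^2\le2\zeta^2a$ and $\sum_bb^{-1/2}e^{-cb/(2\zeta^2a)}\le C\zeta\sqrt a$. The sum over these $b$ is therefore at most $C\zeta^{-2}a^{-1}\min(1,\zeta^2/a)$. Summing over $a$ gives $O(\zeta^{-2}\log\zeta)$.

For $b<a$, we have $h^2/a^2\le2\zeta^2/b$. The sum over these $b$ is at most $C\zeta^{-1}a^{-2}e^{-\zeta^2/2}$, whose sum over $a$ is of smaller order.

Integrating against $\varphi(\zeta)$ over $\zeta>\sqrt\theta$, the four absorption patterns contribute $O(\theta^{-3/2}e^{-\theta/2}\log\theta)$. This is negligible compared with the contribution of the doublets. ∎
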